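# Necessary and Sufficient Conditions for Duality in Separably-Infinite Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A separably-infinite program joins two systems of linear inequalities, each in finitely many variables, by means of a matrix and two vectors. Charnes, Gribik and Kortanek gave conditions on the systems under which, for every such coupling, a finite primal value is attained by the dual program. We determine all pairs of systems with this property. Suppose that both systems are consistent and that the solution set of the first has dimension $d\ge 1$. Then three conditions are necessary and sufficient. The moment cones must have stated closure properties. The affine images in $R^{d+1}$ of the second solution set must be closed. Finally, either that set must be bounded, or the first moment cone must stay closed when any one supporting inequality is made an equation. We also determine all pairs for which a finite primal value always equals the dual value, attained or not. Here the relevant dimensions count only the directions in which the solution sets are unbounded.

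**Key Words:** Separably-infinite Programming, Semi-infinite Programming, Moment Cone, Duality, Minimax Equality, Asymptote, Locally Polyhedral Set.

## 1. Introduction

Charnes, Gribik and Kortanek [3] introduced separably-infinite programs with a view to experimental design and economic equilibrium. The data are two linear inequality systems, with solution sets $K_S$ and $K_Q$, and a coupling $(A,b,c)$. Theorem 1 of [3] assumes that $K_Q$ is non-empty and bounded, that the first system is homogeneous or has a non-empty bounded solution set, and that its moment cone is closed. It concludes that a finite primal value is attained by the dual. None of the assumptions involves the coupling, so one may ask for exactly which pairs of systems the conclusion holds for all couplings.

These programs were related to saddle value problems in [4]. General duality theorems under regularity conditions were given by McLinden [14] and Borwein [1], and Greco [8] gave criteria for the minimax equality for one fixed bilinear function. The closest results known to us that are both necessary and sufficient concern two special cases. Duffin, Jeroslow and Karlovitz [5] characterized the semi-infinite systems that have duality with attainment for every objective. Shapiro and Nemirovski [17] showed that the linear programs over a closed convex cone are all free of duality gaps, whenever the primal or the dual is feasible, only if the cone is polyhedral.

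In this paper the question is answered for two arbitrary systems. Theorem 1 treats duality with attainment, and Theorem 2 treats equality of the values alone. Both assume that the systems are consistent and that $K_S$ is not a single point; Remark 2 settles the remaining cases. As consequences we find all pairs, with solution sets of positive dimension, that have the full duality of finite linear programming. These include pairs in which neither set is bounded or polyhedral.

The geometric notions come largely from Klee's work on boundedly polyhedral sets, asymptotes and separation [10], [11], [12]. Our inductions combine facial reduction, due to Borwein and Wolkowicz [2], with projection along a recession direction, as used for instance in [13].

## 2. A Minimax Form of a Separably-infinite Program

Let $S$ and $Q$ be index sets, and fix $u(\cdot):S\to R^n$, $u_{n+1}(\cdot):S\to R$, $v(\cdot):Q\to R^m$ and $v_{m+1}(\cdot):Q\to R$. The two systems have the solution sets
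$$K_S=\{x\mid u^T(t)x\ge u_{n+1}(t)\text{ for all }t\in S\},\qquad K_Q=\{y\mid v^T(r)y\ge v_{m+1}(r)\text{ for all }r\in Q\}.$$
A *coupling* consists of $A\in R^{m\times n}$, $b\in R^m$ and $c\in R^n$. Write $R^{(S)}$ and $R^{(Q)}$ for the spaces of finitely supported real functions on $S$ and $Q$. The programs of [3] are the following.

**Program P:** Find $V_P=\inf\; c^Tx-\sum_{r\in Q}v_{m+1}(r)\eta(r)$

from among $x\in K_S$ and $\eta(\cdot)\in R^{(Q)}$ which satisfy
$$Ax+\sum_{r\in Q}v(r)\eta(r)=b,\qquad \eta(\cdot)\ge0. \quad //$$

**Program D:** Find $V_D=\sup\; \sum_{t\in S}u_{n+1}(t)\lambda(t)-b^Ty$

from among $y\in K_Q$ and $\lambda(\cdot)\in R^{(S)}$ which satisfy
$$\sum_{t\in S}u(t)\lambda(t)-A^Ty=c,\qquad \lambda(\cdot)\ge0. \quad //$$

As usual, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Up to sign, Program D is Program P with the systems interchanged and the coupling $(-A^T,c,b)$.

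We call the ordered pair of systems *gap-free* if $V_D=V_P$ for every coupling with $V_P$ finite. We call it *exact* if, in addition, Program D attains its value for every such coupling.

It is convenient to regard the moment cones as cones of affine functions. Thus $C_S$ is the convex cone generated by the constant $1$ and the functions $x\mapsto u^T(t)x-u_{n+1}(t)$, and $C_Q$ is defined likewise. We use the extended Farkas lemma [6, Chapter 3]: if $K_S\ne\emptyset$, then $\operatorname{cl}C_S$ is the set of affine functions that are non-negative on $K_S$. A moment cone $C$ is *nearly closed* if $a+\epsilon\in C$ for all $a\in\operatorname{cl}C$ and all constants $\epsilon>0$.

Put $L(x,y)=c^Tx+y^TAx-b^Ty$. Comparing coefficients gives
$$V_P=\inf\{z\mid z-L(x,\cdot)\in C_Q\text{ for some }x\in K_S\},\tag{1a}$$
$$V_D=\sup\{z\mid L(\cdot,y)-z\in C_S\text{ for some }y\in K_Q\}.\tag{1b}$$
Program D attains a finite value exactly when the supremum in (1b) is attained. A constant added to $L$ shifts both values equally, so we may let $L$ be any biaffine function. For non-empty convex sets $X$ and $Y$, define
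$$\overline V(X,Y)=\inf_{x\in X}\sup_{y\in Y}L(x,y),\qquad \underline V(X,Y)=\sup_{y\in Y}\inf_{x\in X}L(x,y).$$
The arguments are omitted when they are $K_S$ and $K_Q$. For an affine map $\varphi$, write $K[\varphi]=\{x\in K\mid\varphi(x)=0\}$. An affine function $h$ *supports* $K$ if $h\ge0$ on $K$ and $K[h]\neq\emptyset$.

**Lemma 1:** Let $K_S$ and $K_Q$ be non-empty, with $\dim K_S\ge1$.

(a) The pair is gap-free if and only if both moment cones are nearly closed and $\underline V=\overline V$ for every $L$ with $\overline V$ finite.

(b) The pair is exact if and only if $C_S$ is closed, $C_Q$ is nearly closed, and for every $L$ with $\overline V$ finite some $y\in K_Q$ satisfies $L(\cdot,y)\ge\overline V$ on $K_S$.

**Proof:** By (1), $V_D\le\underline V\le\overline V\le V_P$. The last inequality is an equality if $C_Q$ is nearly closed, and the first is an equality if $C_S$ is nearly closed. If $C_S$ is closed, then $L(\cdot,y)-z\in C_S$ just means that $L(\cdot,y)\ge z$ on $K_S$. So we need only prove that the conditions on the cones are necessary.

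Let $a\in\operatorname{cl}C_S$ and take $L(x,y)=a(x)$. Then $V_P=\inf_{K_S}a$ is finite and non-negative, while $V_D=\sup\{z\mid a-z\in C_S\}$. Hence $a+\epsilon\in C_S$ for all $\epsilon>0$ if the pair is gap-free, and $a\in C_S$ if it is exact.

Now suppose that $a\in\operatorname{cl}C_Q$, $\epsilon>0$ and $a+\epsilon\notin C_Q$. Choose $x_0,x_1\in K_S$ and an affine $h$ with $h(x_0)=0$ and $h(x_1)=1$. Take $L(x,y)=-h(x)(a(y)+\epsilon)$.

For $z<0$, the function $z+h(x)(a+\epsilon)$ is never in $C_Q$. Indeed, if $h(x)\le 0$ it is negative on $K_Q$, and if $h(x)>0$ its membership would give $a+\epsilon\in C_Q$. Since $L(x_0,\cdot)=0$, we get $V_P=0$. But $V_D\le\sup_{K_Q}L(x_1,\cdot)\le-\epsilon$, so the pair is not gap-free. //

The next lemma is the separation argument of [3], with the case of a vertical hyperplane retained.

**Lemma 2:** Let $X$ and $Y$ be non-empty and convex, with $Y$ closed and $\overline V(X,Y)$ finite. Then at least one of the following holds.

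(i) Some $y\in Y$ satisfies $L(\cdot,y)\ge\overline V(X,Y)$ on $X$.

(ii) There is a recession direction $e\ne0$ of $Y$ such that $h(x)=e^T(Ax-b)$ supports $X$. Moreover, with $F=X[h]$ and $\pi$ the orthogonal projection onto $e^\perp$,
$$L(x,y+se)=L(x,y)+sh(x)\quad(s\in R),\qquad \overline V(F,\pi Y)=\overline V(X,Y).\tag{2}$$

**Proof:** The convex set $\{z-L(x,\cdot)\mid x\in X,\ z<\overline V(X,Y)\}$ misses the cone of affine functions that are non-negative on $Y$. Write affine functions as $g^Ty+\gamma$. By separation, some non-zero functional $e^Tg+\tau\gamma$ is non-negative on the cone and non-positive on the set. The cone contains $1$, so $\tau\ge0$.

If $\tau>0$, the point $y=e/\tau$ satisfies every affine inequality valid on $Y$. It therefore lies in $Y$, and it satisfies (i).

If $\tau=0$, then $e\neq 0$, $e$ is a recession direction of $Y$, and $h\ge0$ on $X$. The first identity in (2) is immediate. It shows that $\sup_YL(x,\cdot)=+\infty$ when $h(x)>0$. Hence $F\ne\emptyset$ and $\overline V(F,Y)=\overline V(X,Y)$. Finally, $L(x,\pi y)=L(x,y)$ for $x\in F$. //

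## 3. Duality with Attainment in Separably-infinite Programming

A convex set is *$j$-closed* if its image under every affine map into $R^j$ is closed. Equivalently, no flat of codimension at most $j$ misses the set and lies at distance zero from it; compare [11]. This property passes to affine images and to smaller $j$. Compact sets and polyhedra have it for every $j$.

A convex set $K$ has the *multiplier property* if the following holds. Whenever $h$ supports $K$ and an affine function $a$ is non-negative on $K[h]$, there is an $s$ with $a+sh\ge0$ on $K$. Any larger $s$ then serves as well. Polyhedra have this property by linear programming duality.

**Lemma 3:** Let $X$ be a non-empty convex set with the multiplier property.

(a) If $h$ supports $X$, then $X[h]$ has the multiplier property.

(b) If $Y$ is non-empty, convex and $j$-closed for every $j$, and $\overline V(X,Y)$ is finite, then some $y\in Y$ satisfies $L(\cdot,y)\ge\overline V(X,Y)$ on $X$.

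**Proof:** (a) Let $h'$ support $F=X[h]$, and let $a\ge0$ on $F[h']$. Choose $s$ with $h'+sh\ge0$ on $X$. Then $h''=h'+(s+1)h$ supports $X$, and $X[h'']=F[h']$. So $a+s'h''\ge0$ on $X$ for some $s'$, and therefore $a+s'h'\ge0$ on $F$.

(b) We use induction on the dimension of the space containing $Y$. If alternative (i) of Lemma 2 holds, as it must in dimension zero, we are done. Otherwise, by (a), the induction hypothesis applies to $F$ and $\pi Y\subseteq e^\perp$. By (2), it gives $y\in Y$ with $L(\cdot,y)\ge\overline V(X,Y)$ on $F$. The multiplier property gives $s\ge0$ with $L(\cdot,y)+sh\ge\overline V(X,Y)$ on $X$. The required point is $y+se$. //

**Theorem 1:** Let $K_S$ and $K_Q$ be non-empty, with $d=\dim K_S\ge1$. The pair of systems is exact if and only if the following three conditions hold.

(B1) $C_S$ is closed and $C_Q$ is nearly closed.

(B2) $K_Q$ is $(d+1)$-closed.

(B3) Either $K_Q$ is bounded, or the cone $C_S+Rh$ is closed for every $h$ that supports $K_S$.

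**Proof:** By Lemma 1 we may assume (B1). If $h$ supports $K_S$, then $C_S+Rh$ is the moment cone obtained by adjoining $h\ge0$ and $-h\ge0$ to the first system. Its closure consists of the affine functions that are non-negative on $K_S[h]$. So the second alternative in (B3) says precisely that $K_S$ has the multiplier property.

*Sufficiency.* Let $\overline V$ be finite. If $K_Q$ is bounded, alternative (i) of Lemma 2 holds.

Otherwise, choose affinely independent points $x_0,\dots,x_d\in K_S$, and extend their barycentric coordinates to affine functions $\xi_0,\dots,\xi_d$ on $R^n$. Put $\Phi_i(y)=L(x_i,y)$. Then
$$L(x,y)=\sum_{i=0}^d\xi_i(x)\Phi_i(y)\qquad\text{for }x\in K_S.$$
Every affine image of $\Phi(K_Q)\subseteq R^{d+1}$ is an image of $K_Q$ under a map of rank at most $d+1$, and so is closed by (B2). Apply Lemma 3(b) to $K_S$, $\Phi(K_Q)$ and the function $\sum_i\xi_i(x)z_i$. It gives the point required by Lemma 1(b).

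*Necessity of (B2).* If (B2) fails, a translation gives an affine map $\varphi$ into $R^{d+1}$ with $0\in\operatorname{cl}\varphi(K_Q)\setminus\varphi(K_Q)$. By separation and a linear change of coordinates, we may write $\varphi=(\varphi_0,\varphi')$ with $\varphi_0$ scalar and $\varphi_0\le0$ on $K_Q$. Choose an affine $\xi:R^n\to R^d$ with $0\in\operatorname{int}\xi(K_S)$, and take
$$L(x,y)=\varphi_0(y)+\xi(x)^T\varphi'(y).$$
Then $\sup_{K_Q}L(x,\cdot)\ge0$ for every $x$, with equality when $\xi(x)=0$. Thus $\overline V=0$. If $y\in K_Q$ and $L(\cdot,y)\ge0$ on $K_S$, then first $\varphi_0(y)=0$ and next $\varphi'(y)=0$. This is impossible, so the pair is not exact.

*Necessity of (B3).* Suppose the pair is exact and $K_Q$ is unbounded. Choose a linear $\ell$ that is unbounded above on $K_Q$. Let $h$ support $K_S$, let $a\ge0$ on $K_S[h]$, and take $L(x,y)=a(x)+h(x)\ell(y)$. Then $\overline V=\inf_{K_S[h]}a$ is finite and non-negative. Lemma 1(b) gives $y$ with $a+\ell(y)h\ge0$ on $K_S$. //

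**Remark 1:** If $K_Q$ is non-empty and bounded, each $a+\epsilon$ with $a\in\operatorname{cl}C_Q$ and $\epsilon>0$ is interior to $\operatorname{cl}C_Q$, and so lies in $C_Q$. The three conditions then reduce to the closedness of $C_S$. Thus Theorem 1 contains the theorem of [3] for $d\geq 1$, without its assumption on $K_S$. The next remark covers $d=0$.

**Remark 2:** The excluded cases follow directly from (1).

(i) If $K_S=\emptyset$, the pair is vacuously exact.

(ii) Let $K_S\ne\emptyset=K_Q$. If $-1\in C_Q$, then $V_P$ is never finite and the pair is exact. If $-1\notin C_Q$, then $L=0$ shows that it is not gap-free.

(iii) Let $K_S=\{x_0\}$ and $K_Q\neq\emptyset$. The conditions on $C_S$ in Lemma 1 remain necessary, with the same proof. Also, $V_P$ is finite exactly when $L(x_0,\cdot)=z-a$ with $z\in R$ and $a\in C_Q$. In that case $V_P=z-\sup\{w\mid a-w\in C_Q\}$ and $\underline V=z-\inf_{K_Q}a$. So the pair is gap-free if and only if $C_S$ is nearly closed and $a-\inf_{K_Q}a+\epsilon\in C_Q$ for all $a\in C_Q$ and $\epsilon>0$. It is exact if and only if, moreover, $C_S$ is closed and each $a\in C_Q$ attains its infimum on $K_Q$.

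We now examine the geometry behind (B3). A closed convex set $K$ is *locally polyhedral* if the cone $D_x$ generated by $K-x$ is polyhedral for each $x\in K$. Then $K$ agrees with $x+D_x$ near $x$. We use Mirkil's theorem [15]: a closed convex cone whose two-dimensional projections are all closed is polyhedral.

**Lemma 4:** Let $K\subseteq R^n$ be non-empty, closed and convex.

(a) If $K$ has the multiplier property, it is locally polyhedral.

(b) If $K$ is locally polyhedral and 2-closed, it has the multiplier property.

(c) If $K$ has the multiplier property and is 1-closed, it is $j$-closed for all $j$.

(d) If $K$ is locally polyhedral and is bounded, a cone, or semialgebraic, it is a polyhedron.

**Proof:** (a) Translate so that $x=0$, and let $D=D_0$. Take $w\in\operatorname{cl}D$, and let $\Pi$ be the orthogonal projection onto $w^\perp$. Suppose $w\notin D$. Then $K$ contains no positive multiple of $w$, so $L(x,y)=-w^Tx+y^T\Pi x$ has $\overline V(K,R^n)=0$. By Lemma 3(b), some $L(\cdot,y)$ is non-negative on $K$, hence at $w$. This gives $w=0$, a contradiction. Thus $D$ is closed.

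Suppose a linear image $D'\subseteq R^2$ of $D$ is not closed. Then $D'$ omits an open boundary ray $\rho$ of its closure. Choose non-zero linear functions $h$ and $a$ on $R^2$, with $h\ge0$ on $D'$, $h=0$ on $\rho$ and $a<0$ on $\rho$. Then $a\ge0$ on $D'[h]$. The multiplier property of $K$ gives $a+sh\ge0$ on $D'$, hence on $\rho$, which is false. So Mirkil's theorem applies to $D$.

(b) Let $h$ support $K$, and let $a\ge0$ on $K[h]$. Since $(h,a)(K)$ is closed, $a$ attains its minimum over $K[h]$ at some $x$. This point also minimizes $a$ over the polyhedron $(x+D_x)[h]$. Linear programming duality gives $s$ with $a+sh\ge a(x)\ge0$ on $x+D_x\supseteq K$.

(c) We use induction on $j$, for all such $K$ at once. Suppose $0\in\operatorname{cl}\varphi(K)\setminus\varphi(K)$, where $\varphi$ maps into $R^j$ and $j\ge2$. Choose coordinates with $\varphi_1\ge0$ on $K$. Since $K$ is 1-closed, $\varphi_1$ supports $K$. The set $F=K[\varphi_1]$ has the multiplier property by Lemma 3(a).

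The set $F$ is also 1-closed. For if $\inf_Fa=0$, choose $s$ with $a+s\varphi_1\ge0$ on $K$. Then $a+(s+1)\varphi_1$ attains its infimum $0$ on $K$, necessarily at a point where $\varphi_1=a=0$.

By induction, $\varphi(F)\subseteq\{0\}\times R^{j-1}$ is closed. It omits $0$, so $w^T\varphi\ge1$ on $F$ for some $w$. Hence $w^T\varphi+s\varphi_1\ge1$ on $K$ for some $s$. This contradicts $0\in\operatorname{cl}\varphi(K)$.

(d) Each point of $K$ has a neighborhood containing at most one extreme point, which settles the bounded case. A cone equals $D_0$.

In the semialgebraic case we may assume that $K$ has interior points. Its boundary lies in the zero set of a non-zero polynomial, and this zero set contains only finitely many hyperplanes. Every facet hyperplane of every $x+D_x$ is among them, since it shares a relatively open set with the boundary. As $K=\bigcap_{x\in K}(x+D_x)$, it is a polyhedron. //

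**Corollary 1:** In Theorem 1, suppose that $K_S$ is bounded, a cone, or semialgebraic. Then (B3) may be replaced by the condition that $K_Q$ is bounded or $K_S$ is a polyhedron.

**Proof:** By Lemma 4(a) and (d), such a set has the multiplier property exactly when it is a polyhedron. //

**Corollary 2:** Let $K_S$ and $K_Q$ be non-empty and of positive dimension. Consider the property that, for every coupling for which either program has a finite value, both programs attain their values and $V_P=V_D$. It holds if and only if both moment cones are closed and one of the following is true.

(i) Both sets are bounded.

(ii) One set is a polytope, of dimension $k$ say, and the other is $(k+1)$-closed.

(iii) Both sets are locally polyhedral and 2-closed.

**Proof:** The property says that the pair is exact in both orders, so we apply Theorem 1 twice. If exactly one set is bounded, (B3) and Lemma 4(a), (d) make it a polytope, and (B2) gives (ii). If neither is bounded, (B2), (B3) and Lemma 4(a) give (iii).

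Conversely, (i) and (ii) plainly imply (B2) and (B3) in both orders. So does (iii), by Lemma 4(b) and (c). //

**Remark 3:** Case (iii) contains sets that are neither bounded nor polyhedral. Take for both systems
$$x_2\ge(2k+1)x_1-k(k+1)\qquad\text{for all integers }k.$$
The solution set is the convex hull of the points $(k,k^2)$, and it is locally polyhedral. Every affine function bounded below on it is minimized at a vertex. Hence the moment cone is closed and the set is 1-closed. Being a closed planar set, it is then 2-closed.

## 4. Duality without Attainment in Separably-infinite Programming

For a non-empty convex set $K$, let $U(K)$ be the common kernel of the linear functions that are bounded on $K$, and put $\delta(K)=\dim U(K)$. This is the least dimension of a subspace $U$ such that $K$ lies in the sum of $U$ and a bounded set. Every recession direction of $K$ lies in $U(K)$, and $\delta(K)=0$ exactly when $K$ is bounded. We have $\delta(K)\le\dim K$, with strict inequality exactly when some affine function is bounded and non-constant on $K$.

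Call a convex set $Z$ *accessible* if it contains the half-open segment $[z,z')$ whenever $z\in Z$, $z'\in\operatorname{cl}Z$ and $z\ne z'$. Call it *weakly accessible* if this holds whenever, in addition, $z'-z$ is not a recession direction of $\operatorname{cl}Z$. A convex set is *(weakly) $j$-accessible* if all its affine images in $R^j$ are (weakly) accessible. A $j$-closed set is $j$-accessible, and every convex set is 1-accessible.

These notions have a Lagrangian form. Let $\varphi$ be an affine map into $R^j$ with $K[\varphi]\ne\emptyset$, let $a$ be an affine function, and put
$$\alpha=\inf_{K[\varphi]}a,\qquad\beta=\sup_{s\in R^j}\inf_K\,(a+s^T\varphi).\tag{3}$$
Always $\beta\le\alpha<+\infty$. If $\beta<\alpha$, we call $(\varphi,a)$ a *defect of order $j$* of $K$. The defect is *finite* if $\beta>-\infty$. Appending zero components to $\varphi$ gives defects of all higher orders. There are no defects of order $0$.

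**Lemma 5:** A non-empty convex set $K$ is $(j+1)$-accessible if and only if it has no defect of order $j$. It is weakly $(j+1)$-accessible if and only if it has no finite defect of order $j$.

**Proof:** Let $Z=(\varphi,a)(K)$, so that $\alpha=\inf\{t\mid(0,t)\in Z\}$. We claim that
$$\beta=\inf\{t\mid(0,t)\in\operatorname{cl}Z\}.$$
Clearly $\beta$ is at most the right side. If $t$ is less than the right side, separation gives $(s,\tau)$ with $s^T\varphi+\tau a>\tau t$ on $K$. Evaluation at a point of $K[\varphi]$ shows that $\tau>0$. Hence $\beta\ge t$, which proves the claim.

Thus $\beta<\alpha$ exactly when $[z,z')\not\subseteq Z$ for some $z\in Z$ and $z'\in\operatorname{cl}Z$ on the last coordinate axis, with $z'$ below $z$. Also, $\beta=-\infty$ exactly when $(0,-1)$ is a recession direction of $\operatorname{cl}Z$. Any two distinct points of $R^{j+1}$ can be put in this position by an affine change of coordinates. //

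Call $\varphi$ *pointed* on $K$ if the convex cone generated by $\varphi(K)$ contains no line. The next lemma shows that a pointed system of $j$ equations can be enforced by multipliers drawn from any convex set $K'$ with $\delta(K')\ge j$. This is so even if $K'$ has only one recession ray. The proof uses lexicographic half-spaces, as in Hammer [9].

**Lemma 6:** Let $K$ be non-empty and convex, and let $\varphi$ be an affine map into $R^j$.

(a) If $(\varphi,a)$ is a defect of $K$ and $\varphi$ is not pointed on $K$, then $K$ has a defect of order less than $j$.

(b) Let $\varphi$ be pointed on $K$. Let $K'$ be convex with $\delta(K')\ge j$, and let $y_0\in K'$ and $s\in R^j$. Then there is an affine map $\ell$ into $R^j$ with $\ell(y_0)=s$ such that, for each $x\in K$ with $\varphi(x)\ne0$, the function $\varphi(x)^T\ell(\cdot)$ is unbounded above on $K'$.

**Proof:** Let $M$ be the convex cone generated by $\varphi(K)$.

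(a) After a linear change of coordinates, write $\varphi=(\varphi',\varphi'')$ with $M\cap(-M)=\{0\}\times R^k$ and $k\ge1$. The convex set $\varphi''(K[\varphi'])$ generates $R^k$ as a cone, so it has $0$ in its interior. The convex function
$$\xi\mapsto\inf\{a(x)\mid x\in K[\varphi'],\ \varphi''(x)=\xi\}$$
therefore takes the finite value $\alpha$ at an interior point, $0$, of its domain. It has a subgradient $-s''$ there [16, Theorems 7.2 and 23.4]. This means that $a+s''^T\varphi''\ge\alpha$ on $K[\varphi']$. Passing to $(\varphi',a+s''^T\varphi'')$ does not decrease $\alpha$ or increase $\beta$. So this is a defect of order $j-k$.

(b) The non-zero members of a convex cone without lines are all lexicographically positive in suitable linear coordinates. To see this, put the cone in a half-space $\xi_1\ge0$ and apply induction to its intersection with $\xi_1=0$.

Choose a $j$-dimensional space $W$ of linear functions, no non-zero member of which is bounded on $K'$. The members of $W$ that are bounded above on $K'$ form a convex cone $B$ without lines. Choose lexicographic coordinates for $M$ in $R^j$ and for $-B$ in $W$, and let $T:R^j\to W$ be the isomorphism matching them. Then $T(M)\cap B=\{0\}$. Define $\ell$ by
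$$\xi^T\ell(y)=\xi^Ts+(T\xi)(y-y_0)\qquad\text{for all }\xi\in R^j. \quad //$$

For an integer $p\ge0$, say that non-empty convex sets $X$ and $Y$ satisfy $(H_p)$ if $Y$ is $p$-closed and one of the following holds:

(i) $\delta(X)\le p$ and $Y$ has no defect of order $p$;

(ii) $\dim X\le p$ and $Y$ has no finite defect of order $p$.

Neither set is required to be closed.

**Lemma 7:** Let $X$ and $Y$ satisfy $(H_p)$.

(a) $(H_p)$ persists when $X$ is replaced by a non-empty convex subset, or when $Y$ is replaced by an affine image or by its closure.

(b) If $\overline V(X,Y)<+\infty$, then $\underline V(X,\operatorname{cl}Y)=\underline V(X,Y)$.

**Proof:** (a) Only the closure needs comment. For every affine $\varphi$ into $R^p$ we have $\varphi(\operatorname{cl}Y)=\varphi(Y)$, so $\operatorname{cl}Y$ is $p$-closed. For the same reason, a defect $(\varphi,a)$ of order $p$ of $\operatorname{cl}Y$ has $Y[\varphi]\ne\emptyset$. It is then a defect of $Y$ with the same $\beta$.

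(b) Put $g(y)=\inf_XL(\cdot,y)$, and fix $\bar y\in\operatorname{cl}Y$ with $g(\bar y)>-\infty$. We must show that $\sup_Yg\ge g(\bar y)$.

In case (i) let $U=U(X)$, and in case (ii) let $U$ be the subspace parallel to the affine hull of $X$. Choose vectors $w_1,\dots,w_p$ spanning $U$, and put $\varphi_i(y)=(y-\bar y)^TAw_i$. Since $Y$ is $p$-closed, $Y[\varphi]\ne\emptyset$. For every affine $a$, the number $\beta$ in (3), formed for $K=Y$, satisfies
$$\beta\le a(\bar y).\tag{4}$$
We also have
$$L(x,y)-L(x,\bar y)=(y-\bar y)^T(Ax-b).\tag{5}$$
For $y\in Y[\varphi]$, the right side of (5) is unchanged when a vector of $U$ is added to $x$.

*Case (i).* We have $\bar y\in\operatorname{cl}(Y[\varphi])$, since otherwise separation and (4) would produce a defect. Now $X$ lies in the sum of $U$ and a bounded set. So (5) gives a constant $\kappa$ with $g(y)\ge g(\bar y)-\kappa\|y-\bar y\|$ on $Y[\varphi]$. Let $y$ tend to $\bar y$.

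*Case (ii).* Choose $x_0\in X$ such that $a=-L(x_0,\cdot)$ is bounded below on $Y$. Then $\beta>-\infty$, so $\alpha=\beta\le a(\bar y)$. Since $X\subseteq x_0+U$, (5) gives $g(y)=g(\bar y)+a(\bar y)-a(y)$ on $Y[\varphi]$. Take the supremum over $Y[\varphi]$. //

**Theorem 2:** Let $K_S$ and $K_Q$ be non-empty, with $d=\dim K_S\ge1$. Put $p=\delta(K_S)$ and $q=\delta(K_Q)$. The pair of systems is gap-free if and only if the following four conditions hold.

(C1) $C_S$ and $C_Q$ are nearly closed.

(C2) $K_S$ is $(q+1)$-accessible.

(C3) $K_Q$ is $p$-closed.

(C4) $K_Q$ is $(p+1)$-accessible if $p<d$, and weakly $(p+1)$-accessible if $p=d$.

**Proof:** By Lemma 1 we may assume (C1) and work with $\overline V$ and $\underline V$.

*Sufficiency.* By Lemma 5, it is enough to prove the following statement for each $k\ge0$.

> Let $X$ and $Y$ satisfy $(H_p)$. Suppose that $Y$ is closed, $\delta(Y)\le k$, and $X$ has no defect of order $k$. If $\overline V(X,Y)$ is finite, then $\underline V(X,Y)=\overline V(X,Y)$.

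We use induction on $k$. If alternative (i) of Lemma 2 holds, as it must for $k=0$, we are done. Otherwise $k\ge1$, and we take $e$, $h$, $F$ and $\pi$ from alternative (ii).

Since $e\in U(Y)$, we have $\delta(\operatorname{cl}\pi Y)\le k-1$. The set $F$ has no defect $(\varphi,a)$ of order $k-1$, because $((\varphi,h),a)$ would then be a defect of $X$ of order $k$. By Lemma 7(a), the induction hypothesis applies to $F$ and $\operatorname{cl}\pi Y$. Together with (2) and Lemma 7(b), it gives
$$\overline V(X,Y)=\overline V(F,\operatorname{cl}\pi Y)=\underline V(F,\operatorname{cl}\pi Y)=\underline V(F,\pi Y)=\underline V(F,Y).$$
Now $X$ has no defect of order $1$, and $h\ge0$ on $X$. So for each $y\in Y$,
$$\inf_FL(\cdot,y)=\sup_{s\ge0}\inf_X\,\bigl(L(\cdot,y)+sh\bigr)=\sup_{s\ge0}\inf_XL(\cdot,y+se)\le\underline V(X,Y).$$
Thus $\overline V(X,Y)\le\underline V(X,Y)$, which completes the induction.

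*Necessity.* Assume that the pair is gap-free. In each of four steps we suppose that a condition fails, and obtain a contradiction by constructing $L$ with $\overline V$ finite and $\underline V<\overline V$.

*Step 1: (C2) holds.* Otherwise, take a defect $(\varphi,a)$ of $K_S$ of least order. Its order is at most $q$, and $\varphi$ is pointed by Lemma 6(a). Take $\ell$ from Lemma 6(b) with $K'=K_Q$, and put
$$L(x,y)=a(x)+\varphi(x)^T\ell(y).$$
For $x\in K_S$, the value $\sup_{K_Q}L(x,\cdot)$ is $a(x)$ if $\varphi(x)=0$ and $+\infty$ otherwise. Hence $\overline V=\alpha$ is finite, while $\underline V\le\beta<\alpha$.

In the remaining steps we fix $x_0\in K_S$ and apply Lemma 6(b) with $K=K_Q$ and $K'=K_S$, prescribing $\ell(x_0)$.

*Step 2: (C3) holds.* Otherwise, some affine $\varphi$ into $R^p$ has $0\in\operatorname{cl}\varphi(K_Q)\setminus\varphi(K_Q)$. It is pointed, since two oppositely directed non-zero points of $\varphi(K_Q)$ would put $0$ in that set. Take $\ell(x_0)=0$ and
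$$L(x,y)=-\varphi(y)^T\ell(x).$$
Then $\sup_{K_Q}L(x,\cdot)\ge0$ for all $x$, with equality at $x_0$. So $\overline V=0$, while $\underline V=-\infty$.

By (C3) and Lemma 5, $K_Q$ has no defect of order less than $p$. By Lemma 6(a), $\varphi$ is therefore pointed in every defect $(\varphi,a)$ of $K_Q$ of order $p$.

*Step 3: $K_Q$ has no finite defect of order $p$.* Given one, choose $s$ with $\inf_{K_Q}(a+s^T\varphi)>-\infty$. Take $\ell(x_0)=s$ and
$$L(x,y)=-a(y)-\varphi(y)^T\ell(x).$$
Then $\sup_{K_Q}L(x,\cdot)$ is at least $-\beta$ for every $x$, and it is finite at $x_0$. For $y\in K_Q$, the value $\inf_{K_S}L(\cdot,y)$ is $-a(y)$ if $\varphi(y)=0$ and $-\infty$ otherwise. Hence $\underline V=-\alpha<-\beta\le\overline V<+\infty$.

*Step 4: if $p<d$, then $K_Q$ has no defect of order $p$.* By Step 3, such a defect has $\beta=-\infty$. Add a constant to $a$ so that $\alpha=1$. Since $p<d$, there is an affine function $\theta$, bounded on $K_S$, with $\theta(x_0)=0$ and $\theta(x_1)=1$ for some $x_1\in K_S$. Take $\ell(x_0)=0$ and
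$$L(x,y)=-\theta(x)a(y)-\varphi(y)^T\ell(x).$$
If $\theta(x)>0$, then $\sup_{K_Q}L(x,\cdot)=+\infty$, because $\beta=-\infty$. If $\theta(x)\le0$, then $L(x,\cdot)\ge0$ on $K_Q[\varphi]$. Since $L(x_0,\cdot)=0$, we get $\overline V=0$.

Now let $y\in K_Q$. If $\varphi(y)\ne0$, then $\inf_{K_S}L(\cdot,y)=-\infty$, because $\theta$ is bounded. If $\varphi(y)=0$, then $L(x_1,y)=-a(y)\le-1$. Hence $\underline V\le-1$.

Steps 3 and 4, with Lemma 5, give (C4). //

**Corollary 3:** Let $K_S$ and $K_Q$ be non-empty and of positive dimension, with $p=\delta(K_S)$ and $q=\delta(K_Q)$. Then $V_P=V_D$ for every coupling that makes at least one program feasible if and only if all of the following hold:

(i) both moment cones are nearly closed;

(ii) $K_S$ is $q$-closed and $(q+1)$-accessible;

(iii) $K_Q$ is $p$-closed and $(p+1)$-accessible.

**Proof:** If $V_P=-\infty$ or $V_D=+\infty$, the values agree because $V_D\le V_P$. So the property says that the pair is gap-free in both orders. Apply Theorem 2 twice. //

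**Remark 4:** An accessible convex cone is closed, as one sees by taking $z=0$. So if $K_S$ is a cone and $K_Q$ is unbounded, (C2) and Mirkil's theorem force $K_S$ to be polyhedral. The choice $K_Q=R^m$ gives the theorem of Shapiro and Nemirovski [17] mentioned in the Introduction.

We close by showing that the conditions above really depend on the dimensions that occur in them. Sets having asymptotes of only certain dimensions were studied by Klee [11] and Goossens [7]. The following set also controls accessibility.

**Lemma 8:** For each $j\ge1$ there is a closed convex set $Y_j\subseteq R^{j+3}$ that is $j$-closed and $(j+1)$-accessible, but neither $(j+1)$-closed nor $(j+2)$-accessible.

**Proof:** Let $D\subseteq R^{j+1}$ be the convex hull of the compact sets
$$\{z\mid z_1^2+\dots+z_{i-1}^2\le z_i\le1,\ z_{i+1}=\dots=z_{j+1}=0\},\qquad i=1,\dots,j+1.$$
Every non-zero point of $D$ has its last non-zero coordinate positive. Conversely, every vector with that property has all its small positive multiples in $D$. Thus $D\setminus\{0\}$ is convex, and each line through $0$ meets it at points arbitrarily near $0$.

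For $k\ge1$, the convex hull of $\{z\in D\mid\|z\|\ge1/k\}$ is compact and omits $0$. Choose an affine $a_k$ that is non-positive on this hull and has $a_k(0)=k$. Put $G=D\times[0,1]$ and
$$Y_j=\{(z,t,s)\mid(z,t)\in G,\ s\ge0,\ s\ge a_k(z)-k(1-t)\text{ for all }k\}.$$
Deleting $s$ maps $Y_j$ onto $Z=G\setminus(\{0\}\times(0,1])$. This set is not accessible, so $Y_j$ is not $(j+2)$-accessible.

The recession cone of $Y_j$ is the positive $s$-axis. A linear map that does not annihilate this axis gives a closed image of $Y_j$ [16, Theorem 9.1]. Every other linear image has the form $TZ$. Let $N$ be the kernel of $T$ in $R^{j+2}$.

Suppose $N\ne\{0\}$. For $0<t<1$, the flat $(0,t)+N$ meets $Z$. This is clear if $(0,1)\in N$. Otherwise $N$ contains some $(w,\tau)$ with $w\ne0$, and a small multiple of this vector serves. So the convex set $TZ$ is the compact set $TG$ with at most the point $T(0,1)$ removed. A removed point must be extreme, so $TZ$ is accessible. Hence $Y_j$ is $(j+1)$-accessible.

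If $\dim N\ge2$, then $N$ contains some $(w,0)$ with $w\ne0$, so $(0,1)+N$ also meets $Z$. Then $TZ=TG$, and hence $Y_j$ is $j$-closed.

Finally, let $N$ be spanned by $(w,1)$ with $w=(1,0,\dots,0)$. Then $(0,1)+N$ misses $Z$, so $TZ$ is not closed. Hence $Y_j$ is not $(j+1)$-closed. //

**Remark 5:** Describe each set by all its valid inequalities, so that the moment cones are closed. Let $K_Q=Y_j$, and let $K_S$ be a polyhedron of dimension $d\ge1$. By Theorems 1 and 2, the pair is exact if and only if $d\le j-1$, and it is gap-free if and only if $\delta(K_S)\le j$. If instead $K_S=Y_j$ and $K_Q$ is a non-empty polyhedron, the pair is gap-free if and only if $\delta(K_Q)\le j$.

## 5. Conclusion

We have replaced the sufficient conditions of [3] by necessary and sufficient ones, both for duality with attainment and for equality of the values. In the non-degenerate case each condition concerns one system at a time, and the other system enters only through a dimension or through its boundedness. We have not characterized the weaker property that the values agree whenever both programs are feasible. For cones, that question is studied in [17] and [18].
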